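# The largest exact cone for subset selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subset selection with $n$ variables, at most $k$ of them non-zero, is a linear problem over the cone of matrices of factor width at most $k$. We study how far this cone can be enlarged without changing the optimal value of any instance. There is a largest such cone. It consists of the quadratic forms that are pointwise maxima of forms of factor width at most $k$, and it equals the original cone only when $k\in\{1,n-1,n\}$ or $(n,k)=(4,2)$. For every $k\ge2$ it contains matrices whose factor width is proportional to $n$. For $n\ge3$ and $2\le k\le n/\ln^2n$, the largest factor width of its elements is $n-\Theta\big(\frac nk\ln k\big)$.

*Keywords:* Subset selection, convex relaxation, factor width

## 1. Introduction

The *subset selection problem* (SSP) asks for the best least-squares fit of a vector $y\in\mathbb R^m$ by at most $k$ columns of a non-zero matrix $A\in\mathbb R^{m\times n}$:

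$$
Z^\star=\min\{\|y-Ax\|_2^2:\ x\in\mathbb R^n,\ \|x\|_0\le k\}. \tag{1}
$$

Here $1\le k\le n$, and $\|x\|_0$ counts the non-zero entries of $x$. Feasible vectors are called *$k$-sparse*.

Since SSP is NP-hard (Natarajan (1995)), much work has gone into its convex relaxations. Moghaddam et al. (2008) recast it as a sparse generalized eigenvalue problem, and semidefinite bounds were derived by Bach et al. (2010) and Atamtürk & Gómez (2019). Ben-Ameur & Neto (2022) proved that SSP is a linear problem over

$$
\mathcal C_k=\operatorname{cone}\{xx^\top:\ x\in\mathbb R^n,\ \|x\|_0\le k\}.
$$

They obtained bounds from tractable cones containing $\mathcal C_k$, and proposed to approach $\mathcal C_k$ further through inequalities taken from its dual cone. Other approximations of $\mathcal C_k$ have since been given by Ben-Ameur (2024) and Cifuentes & Li (2026).

We ask how close to $\mathcal C_k$ a cone needs to be. Call a convex cone between $\mathcal C_k$ and the positive semidefinite cone *exact* if the resulting bound equals $Z^\star$ for all $m$, $A$ and $y$. We show that the exact cones are those contained in one cone $\mathcal E_k$, which we describe.

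To measure how far $\mathcal E_k$ is from $\mathcal C_k$, we use the *factor width* $\operatorname{fw}(X)$ of Boman et al. (2005), that is, the least $l$ with $X\in\mathcal C_l$. Let

$$
w(n,k)=\max\{\operatorname{fw}(X):X\in\mathcal E_k\}.
$$

If the cone in the reformulation of Ben-Ameur and Neto could not be enlarged, $w(n,k)$ would equal $k$. In fact $w(n,2)$ is already linear in $n$. Our main result is that, for absolute constants $c,C>0$ and all $2\le k<n$,

$$
c\,\frac nk\min\Big\{\ln k,\sqrt{n/k}\Big\}\ \le\ n-w(n,k)\ \le\ C\,\frac nk\ln k. \tag{2}
$$

The two sides have the same order when $k\le n/\ln^2n$. Some restriction on $k$ is needed for the logarithm, because $w(n,k)=n-1$ when $n\ge5$ and $4n/5\le k<n$.

We also find all pairs $(n,k)$ with $\mathcal E_k=\mathcal C_k$. For $k\ge2$, we show that two linear matrix inequalities of order $n$ describe $\mathcal E_k$ up to a factor $3$ on the off-diagonal entries. To our knowledge, exact cones larger than $\mathcal C_k$ have not been studied before.

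Section 2 recalls the formulations we need, and Section 3 describes $\mathcal E_k$. Lower and upper bounds on $w(n,k)$ are proved in Sections 4 and 5. Section 6 treats large $k$ and the equality cases, and Section 7 lists open questions.

## 2. Formulations and cones from the literature

Let $\mathcal S^n_+$ be the cone of positive semidefinite matrices of order $n$, and let $\preceq$ be the associated order. We write $\operatorname{Diag}(X)$ for the diagonal part of $X$, $\|X\|$ for its spectral norm, and $\|X\|_1=\sum_{i,j}|X_{ij}|$. The dual of a cone $\mathcal K$ is $\mathcal K^\star$. Eigenvalues are counted with multiplicity.

One has $Z^\star=\|y\|_2^2-\rho^\star(A,y)$, where $\rho^\star(A,y)$ is the maximum of $(y^\top Ax)^2/\|Ax\|_2^2$ over the $k$-sparse $x$ with $Ax\ne0$. For a convex cone $\mathcal R$ with $\mathcal C_k\subseteq\mathcal R\subseteq\mathcal S^n_+$, Ben-Ameur & Neto (2022) consider

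$$
\begin{cases}
\inf & \|y\|_2^2-\operatorname{Tr}(XA^\top yy^\top A)\\
\text{s.t.} & \operatorname{Tr}(XA^\top A)=1,\quad X\in\mathcal R.
\end{cases}
$$

Their Proposition 1 states that the value is $Z^\star$ for $\mathcal R=\mathcal C_k$. By homogeneity, $\mathcal R$ is therefore exact if and only if

$$
\operatorname{Tr}(XA^\top yy^\top A)\le\rho^\star(A,y)\operatorname{Tr}(XA^\top A) \tag{3}
$$

for all instances and all $X\in\mathcal R$. (If $\operatorname{Tr}(XA^\top A)=0$, both sides vanish.)

Their new relaxations strengthen the inequality

$$
\|X\|_1\le k\operatorname{Tr}(X) \tag{4}
$$

of d'Aspremont et al. (2007). Cifuentes & Li (2026) work instead with

$$
\mathcal D_k=\{X:\ 0\preceq X\preceq k\operatorname{Diag}(X)\},
$$

and show that this cone need not satisfy (4).

The cone $\mathcal C_k$ is closed, and $\mathcal C_k^\star$ consists of the symmetric $Y$ with $v^\top Yv\ge0$ for all $k$-sparse $v$. By interlacing, such a matrix has at most $n-k$ negative eigenvalues. Blekherman et al. (2022a) used restricted isometries to show that $\mathcal C_k^\star$ remains far from $\mathcal S^n_+$ when $k$ is a small multiple of $n$. Blekherman et al. (2022b) gave a sharp bound on the least eigenvalue of its elements, and Gouveia et al. (2022) studied its extreme rays.

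## 3. Preliminary results

For a closed convex cone $\mathcal K\subseteq\mathcal S^n_+$, define its *envelope* by

$$
\operatorname{env}(\mathcal K)=\{X:\ \forall b\in\mathbb R^n\ \exists W\in\mathcal K,\ W\preceq X,\ b^\top Wb=b^\top Xb\}.
$$

Its elements are the quadratic forms that are pointwise maxima of forms in $\mathcal K$. We set $\mathcal E_k=\operatorname{env}(\mathcal C_k)$. Note that a symmetric matrix has at most one negative eigenvalue exactly when it can be written $G-bb^\top$ with $G\succeq0$.

**Lemma 1.** *A symmetric matrix $X$ belongs to $\operatorname{env}(\mathcal K)$ if and only if $\operatorname{Tr}(XY)\ge0$ for every $Y\in\mathcal K^\star$ with at most one negative eigenvalue. In particular, $\operatorname{env}(\mathcal K)$ is a closed convex cone between $\mathcal K$ and $\mathcal S^n_+$.*

*Proof.* Let $X\in\operatorname{env}(\mathcal K)$ and $Y=G-bb^\top\in\mathcal K^\star$ with $G\succeq0$. The matrix $W$ associated with $b$ gives $\operatorname{Tr}(XY)\ge\operatorname{Tr}(WY)\ge0$.

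Conversely, assume the inequalities. Then $X\succeq0$, since $\mathcal S^n_+\subseteq\mathcal K^\star$. Fix $b$ and $\varepsilon>0$. Let $W_\varepsilon$ maximize $b^\top Wb$ over the compact set $\{W\in\mathcal K:W\preceq X+\varepsilon I\}$. The point $W=0$ satisfies the matrix inequality strictly, so there is a multiplier $G\succeq0$ with

$$
b^\top W_\varepsilon b=\operatorname{Tr}(G(X+\varepsilon I))+\sup_{W\in\mathcal K}\operatorname{Tr}\big((bb^\top-G)W\big).
$$

As $\mathcal K$ is a cone, the supremum is $0$ and $G-bb^\top\in\mathcal K^\star$. Hence $b^\top W_\varepsilon b\ge\operatorname{Tr}(GX)\ge b^\top Xb$. Any limit point of $W_\varepsilon$ as $\varepsilon\to0$ is a suitable $W$. □

**Proposition 1.** *A convex cone $\mathcal R$ with $\mathcal C_k\subseteq\mathcal R\subseteq\mathcal S^n_+$ is exact if and only if $\mathcal R\subseteq\mathcal E_k$.*

*Proof.* The matrix $\rho^\star(A,y)A^\top A-A^\top yy^\top A$ lies in $\mathcal C_k^\star$ and has at most one negative eigenvalue. By Lemma 1, (3) holds on $\mathcal E_k$.

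Conversely, let $\mathcal R$ be exact, let $X\in\mathcal R$, and let $G-bb^\top\in\mathcal C_k^\star$ with $G\succeq0$. The instance $A=(G+\varepsilon I)^{1/2}$, $y=A^{-1}b$ has $\rho^\star(A,y)\le1$. So (3) gives $b^\top Xb\le\operatorname{Tr}(X(G+\varepsilon I))$. Let $\varepsilon\to0$ and apply Lemma 1. □

Our examples will be images of smaller matrices under linear maps.

**Lemma 2.** *Let $T\in\mathbb R^{n\times N}$, let $\mathcal K\subseteq\mathcal S^N_+$ be a closed convex cone with $T\mathcal KT^\top\subseteq\mathcal C_k$, and let $X\in\operatorname{env}(\mathcal K)$. Then $TXT^\top\in\mathcal E_k$. If moreover $T$ is injective and every decomposition $X=\sum_jv_jv_j^\top$ has a term with $\|Tv_j\|_0\ge l$, then $\operatorname{fw}(TXT^\top)\ge l$.*

*Proof.* Given $b$, take the matrix $W\in\mathcal K$ associated with $X$ and $T^\top b$. Then $TWT^\top$ is suitable for $TXT^\top$ and $b$.

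Now suppose $TXT^\top=\sum_ju_ju_j^\top$. Each $u_j$ lies in the range of this matrix, so $u_j=Tv_j$ for some $v_j$. Injectivity gives $X=\sum_jv_jv_j^\top$, and the second claim follows. □

Next we show that good conditioning alone puts a matrix in $\mathcal E_k$. The last step of the proof is a dual form of a slightly weakened eigenvalue bound of Blekherman et al. (2022b).

**Lemma 3.** *Let $k\ge2$. If $D\preceq X\preceq kD$ for some diagonal $D\succeq0$, then $X\in\mathcal E_k$.*

*Proof.* We can write $X=D^{1/2}X'D^{1/2}$ with $I\preceq X'\preceq kI$. By Lemma 2 we may thus assume $D=I$.

Put $H=X-I$ and fix $b$. If $b^\top Hb=0$, take $W=I$. Otherwise let $v=Hb/\sqrt{b^\top Hb}$ and $W=I+vv^\top$. The Cauchy–Schwarz inequality gives $vv^\top\preceq H$. Hence $W\preceq X$ and $\|v\|_2^2\le k-1$. Also $b^\top Wb=b^\top Xb$.

It remains to see that $W\in\mathcal C_k$. Draw $k$ independent indices $i_1,\dots,i_k$, each equal to $i$ with probability $v_i^2/\|v\|_2^2$. The $k$-sparse vector $\zeta=\sum_je_{i_j}/v_{i_j}$ satisfies

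$$
\mathbb E\,\zeta\zeta^\top=\frac{k(k-1)}{\|v\|_2^4}\Big(vv^\top+\frac{\|v\|_2^2}{k-1}\sum_{i:\,v_i\ne0}e_ie_i^\top\Big).
$$

The matrix in parentheses is therefore in $\mathcal C_k$, and $W$ exceeds it by a non-negative diagonal matrix. □

**Proposition 2.** *Let $k\ge2$. Then $\mathcal E_k\subseteq\mathcal D_k$. Conversely, dividing the off-diagonal entries of any matrix of $\mathcal D_k$ by $3$ gives a matrix of $\mathcal E_k$.*

*Proof.* For $k$-sparse $x$ we have $(b^\top x)^2\le k\sum_ib_i^2x_i^2$. If $X\in\mathcal E_k$ and $W$ is associated with $b$, this gives

$$
b^\top Xb=b^\top Wb\le k\sum_ib_i^2W_{ii}\le k\sum_ib_i^2X_{ii}.
$$

Conversely, let $X\in\mathcal D_k$ and $D=2\operatorname{Diag}(X)$. Then $D\preceq X+D\preceq\frac{k+2}2D\preceq kD$. Lemma 3 gives $(X+D)/3\in\mathcal E_k$. □

## 4. Lower bounds

We start from a well-conditioned matrix of linear factor width. The argument is a standard net estimate, in the spirit of Blekherman et al. (2022a). No attempt is made to optimize constants. Set $\alpha=10^{-6}$.

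**Lemma 4.** *For every $N\ge2$ there is a matrix $X_N$ of order $N$ such that*

$$
2I\preceq X_N\preceq4I,\qquad \operatorname{fw}(X_N)>\alpha N,\qquad \|X_N\|_1\ge\frac{\sqrt N}{27}\operatorname{Tr}(X_N).
$$

*Proof.* Let $S$ be symmetric with zero diagonal and independent uniform signs above the diagonal. For a unit vector $v$, Hoeffding's inequality gives $\mathbb P(|v^\top Sv|\ge t)\le2e^{-t^2/4}$.

The unit sphere of $\mathbb R^K$ has a $\frac14$-net of at most $9^K$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net (Vershynin (2018), Chapter 4). Hence, for fixed $1\le K\le N$, all principal submatrices of $S$ of order $K$ have norm at most

$$
h(K)=4\sqrt{K\ln(100N/K)},
$$

except with probability at most

$$
2\binom NK9^K\Big(\frac K{100N}\Big)^K\le2\Big(\frac{9e}{100}\Big)^K<\frac12.
$$

Choose $S$ so that this bound holds for $K=N$, and also for $K=\lfloor\alpha N\rfloor$ if that integer is positive. Then $\|S\|\le9\sqrt N$. Put $X_N=3I+S/(9\sqrt N)$. The first claim is immediate. The third follows from $\operatorname{Tr}(X_N)=3N$ and $\|X_N\|_1=3N+\sqrt N(N-1)/9\ge N^{3/2}/9$.

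Suppose that $\operatorname{fw}(X_N)\le K=\lfloor\alpha N\rfloor$. Then $K\ge1$, and a decomposition of $X_N$ into $K$-sparse terms gives

$$
\frac{\sqrt N(N-1)}9=\operatorname{Tr}(SX_N)\le h(K)\operatorname{Tr}(X_N)=3Nh(K).
$$

Since $h$ increases on $(0,N]$, we get $1-1/N\le108\sqrt{\alpha\ln(100/\alpha)}<1/2$, a contradiction. □

By Lemma 3, $X_N$ belongs to the cone $\mathcal E_2$ of order $N$. As a first consequence, exact cones can violate (4) by a factor of order $\sqrt{n/k}$, and by no more.

**Proposition 3.** *For $2\le k\le n$, the maximum of $\|X\|_1/\operatorname{Tr}(X)$ over the non-zero $X\in\mathcal E_k$ lies between $\sqrt{kn}/67$ and $\sqrt{kn}$.*

*Proof.* Let $X\in\mathcal E_k$ be non-zero. Delete its zero rows and columns, and put $R_{ij}=X_{ij}/\sqrt{X_{ii}X_{jj}}$. Proposition 2 gives $0\preceq R\preceq kI$, so $\sum_{i,j}R_{ij}^2\le k\operatorname{Tr}(R)\le kn$. The upper bound follows by Cauchy–Schwarz.

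For the lower bound, let $t=\lfloor k/2\rfloor$ and $N=\lfloor n/t\rfloor\ge2$. Let the columns of $T$ be the indicator vectors of $N$ disjoint sets of size $t$. Then $TX_NT^\top\in\mathcal E_k$ by Lemma 2. Its ratio is at least $t\sqrt N/27$, where $t\ge k/3$ and $tN\ge n/2$. □

In particular, Proposition 2 would need a factor of at least $\sqrt{n/k}/67$ in place of $3$ to reach $\mathcal C_k$.

We now raise the factor width from a small fraction of the order to almost all of it. We use a map with sparse columns that sends every moderately dense vector to a vector with few zeros. The idea comes from distance amplification for error-correcting codes (Alon et al. (1992)). Generic coefficients will limit cancellations.

**Proposition 4.** *There is an absolute constant $C$ such that, for $2\le k\le n$,*

$$
w(n,k)\ge\max\Big\{\alpha n,\ n-C\,\frac nk\ln k\Big\}.
$$

*Proof.* The first bound follows from $X_n\in\mathcal E_2\subseteq\mathcal E_k$. The second is trivial for $k\le3$ once $C\ge3$. For $k\ge4$, put

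$$
s=\lfloor k/2\rfloor-1\ge k/5,\qquad N=\Big\lceil\frac{n\ln(6k)}{\alpha s}\Big\rceil.
$$

As $N=O(\frac nk\ln k)$, it suffices to prove $w(n,k)\ge n-2N$. We may assume $2N<n$.

*The pattern.* In each column of an $n\times N$ array, mark $s$ positions drawn independently and uniformly, with repetitions allowed. Fix $N$ rows and at least $\alpha N$ columns. The probability that they share no marked position is at most

$$
(1-N/n)^{\alpha Ns}\le(6k)^{-N}.
$$

Since $n/N\le k$, the number of such choices is at most $2^N\binom nN\le(2ek)^N<(6k)^N$. So there is a pattern in which every set of at least $\alpha N$ columns misses fewer than $N$ rows. Mark also the positions $(j,j)$ for $j\le N$.

*The coefficients.* Form $T$ by putting real numbers that are algebraically independent over $\mathbb Q$ in the marked positions, and zeros elsewhere. The leading minor of order $N$ is a non-zero polynomial in these numbers, so $T$ is injective. Each column has at most $k/2$ non-zero entries, so $T$ maps $2$-sparse vectors to $k$-sparse vectors. Thus $TX_NT^\top\in\mathcal E_k$.

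*Counting zeros.* Let $v\in\mathbb R^N$ satisfy $\|v\|_0>\alpha N$. Fewer than $N$ rows of $T$ miss the support of $v$. Suppose that $Tv$ vanishes in $z$ of the other rows. In each of them, solve the equation $(Tv)_i=0$ for one marked entry $T_{ij}$ with $v_j\ne0$.

If $M$ is the number of marked positions, this shows that all entries of $T$ lie in the field generated by the $N$ entries of $v$ and $M-z$ entries of $T$. Comparing transcendence degrees gives $M\le N+M-z$, so $z\le N$. Hence $Tv$ has fewer than $2N$ zeros.

Every decomposition of $X_N$ contains such a vector $v$, by Lemma 4. Lemma 2 concludes the proof. □

## 5. Upper bounds

We now show that the logarithm in Proposition 4 is necessary when $k\le n/\ln^2n$. Given $X\in\mathcal E_k$ and a violated inequality $\operatorname{Tr}(XY)\ge0$, we look for a vector $v$ with many zeros and $v^\top Yv<0$. It will be built from an average of random sparse vectors, as in Maurey's empirical method (Pisier (1981)).

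**Lemma 5.** *Let $X\in\mathcal E_k$ and $b^\top Xb=1$. There is a $k$-sparse random vector $\xi$, taking finitely many values, such that $b^\top\xi=1$, $\mathbb E\,\xi=Xb$ and $\operatorname{Cov}(\xi)\preceq X$.*

*Proof.* Let $W=\sum_jv_jv_j^\top$ be associated with $b$, with each $v_j$ being $k$-sparse. From $X-W\succeq0$ and $b^\top(X-W)b=0$ we get $Wb=Xb$. The numbers $(b^\top v_j)^2$ sum to $1$. Let $\xi=v_j/(b^\top v_j)$ with probability $(b^\top v_j)^2$. Then $\mathbb E\,\xi=Wb$ and $\mathbb E\,\xi\xi^\top\preceq W\preceq X$. □

**Lemma 6.** *Let $X\succ0$, let $Y$ be symmetric with at most $q$ negative eigenvalues, and suppose $\operatorname{Tr}(XY)<0$. There are $\lambda>0$, $G\succeq0$ and $b$ such that*

$$
Y\preceq\lambda(G-bb^\top),\qquad b^\top Xb=1,\qquad GXb=0,\qquad\operatorname{Tr}(GX)<q.
$$

*Proof.* Let $M=X^{1/2}YX^{1/2}$, let $M_+$ be its positive part, and let $u$ be a unit eigenvector for its least eigenvalue $-\lambda$. The matrix $M$ has negative trace and at most $q$ negative eigenvalues. So $\lambda>0$ and $\operatorname{Tr}(M_+)<q\lambda$. Moreover $M\preceq M_+-\lambda uu^\top$ and $M_+u=0$. Take $G=\lambda^{-1}X^{-1/2}M_+X^{-1/2}$ and $b=X^{-1/2}u$. □

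When applying Lemma 6 to $X\in\mathcal E_k$, we may assume $X\succ0$: adding a small multiple of $I$ preserves both membership and the strict inequality.

**Proposition 5.** *Let $X\in\mathcal E_k$. If $Y$ has at most $q$ negative eigenvalues and $v^\top Yv\ge0$ for all $kq$-sparse $v$, then $\operatorname{Tr}(XY)\ge0$. Consequently,*

$$
w(n,k)\le n-\Big\lfloor\frac n{k+1}\Big\rfloor .
$$

*Proof.* Suppose $\operatorname{Tr}(XY)<0$, so that $q\ge1$, and apply Lemmas 6 and 5. Let $v$ be the average of $q$ independent copies of $\xi$. It is $kq$-sparse and satisfies $b^\top v=1$. Since $G\,\mathbb E\xi=0$,

$$
\mathbb E\,v^\top Gv\le\operatorname{Tr}(GX)/q<1.
$$

Some outcome thus has $v^\top Yv<0$, a contradiction.

For $q=\lfloor n/(k+1)\rfloor$ we have $kq\le n-q$. The first claim then applies to every $Y\in\mathcal C_{n-q}^\star$, which gives $X\in\mathcal C_{n-q}$. □

This proof counts the supports as if they were disjoint. Supports drawn from one distribution overlap, and this is the source of the logarithm. The difficulty is that a single draw may cover all the remaining zeros. We reject the draws that cover too many of them, and control the resulting bias by a preliminary greedy step.

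**Lemma 7.** *Let $\beta=n/k\ge16$, $X\in\mathcal E_k$, $b^\top Xb=1$ and $x=Xb$. Let $A$ have $n$ columns, with $\tau=\operatorname{Tr}(AXA^\top)>0$. For every integer $L\ge1$ there is a vector $v$ with at least $\frac n2e^{-24L/\beta}$ zero entries such that*

$$
\|A(v-x)\|_2^2\le\tau\Big(\frac{12}L+\frac{384}{\beta^{3/2}}\Big).
$$

*Proof. Step 1: removing large eigenvalues.* Start with $A'=A$. Let $\Lambda$ be the largest eigenvalue of $A'XA'^\top$, with unit eigenvector $y$. As long as $\Lambda>2\tau/\sqrt\beta$, proceed as follows.

Inequality (3) gives $\rho^\star(A',y)\ge\Lambda/\tau$. So there is a $k$-sparse $u$ such that $a=A'u$ is a unit vector with $(y^\top a)^2\ge\Lambda/\tau$. Replace $A'$ by $(I-aa^\top)A'$. This lowers $\operatorname{Tr}(A'XA'^\top)$ by

$$
a^\top A'XA'^\top a\ge\Lambda(y^\top a)^2\ge\Lambda^2/\tau>4\tau/\beta.
$$

The process stops after at most $\beta/4$ rounds. The union $J$ of the supports of the vectors $u$ has at most $n/4$ elements. The vectors $a$ are orthonormal and span the same space as the vectors $Au$. Hence the final matrix is $A'=(I-\Pi)A$, where $\Pi$ is the orthogonal projector onto a subspace of the span of the columns of $A$ indexed by $J$. It satisfies

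$$
\operatorname{Tr}(A'XA'^\top)\le\tau,\qquad\|A'XA'^\top\|\le2\tau/\sqrt\beta. \tag{5}
$$

*Step 2: sampling.* Take $\xi$ from Lemma 5. The probabilities $\mathbb P(\xi_i\ne0)$ sum to at most $k$, so at most $n/4$ of them exceed $4/\beta$. Let $U_0$ be the set of indices outside $J$ for which this probability is at most $4/\beta$. Then $|U_0|\ge n/2$.

We define $\xi^1,\dots,\xi^L$ and non-empty sets $U_0\supseteq U_1\supseteq\dots\supseteq U_L$ recursively. Given $U_{j-1}$, let $f$ be the fraction of $U_{j-1}$ covered by the support of $\xi$. We have $\mathbb Ef\le4/\beta$. So the event $F=\{f\le1/2\}$ fails with some probability $\varepsilon\le8/\beta\le1/2$. Draw $\xi^j$ from the law of $\xi$ conditioned on $F$, and remove its support from $U_{j-1}$ to obtain $U_j$.

On $F$ we have $-\ln(1-f)\le2f$. Also $\mathbb E[f\mid F]\le\mathbb Ef$. Summing over the steps gives

$$
\mathbb E\ln\big(|U_0|/|U_L|\big)\le8L/\beta. \tag{6}
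$$

*Step 3: the error.* Given the earlier draws, $\xi^j$ has mean $x+\delta^j$, where

$$
\delta^j=-\frac{\mathbb E[(\xi-x)\mathbf 1_{F^c}]}{1-\varepsilon}.
$$

For every unit vector $y$, Cauchy–Schwarz gives $(y^\top A'\delta^j)^2\le4\varepsilon\,y^\top A'XA'^\top y$. By (5),

$$
\|A'\delta^j\|_2^2\le64\tau\beta^{-3/2}.
$$

The vectors $A'(\xi^j-x-\delta^j)$ are martingale differences. Their conditional second moments are at most $\mathbb E[\|A'(\xi-x)\|_2^2\mid F]\le2\tau$. The average $\bar\xi$ of $\xi^1,\dots,\xi^L$ therefore satisfies

$$
\mathbb E\|A'(\bar\xi-x)\|_2^2\le4\tau/L+128\tau\beta^{-3/2}. \tag{7}
$$

By Markov's inequality, there is an outcome in which the random quantities in (6) and (7) are both at most three times the stated bounds. Choose $u$ supported on $J$ with $Au=\Pi A(\bar\xi-x)$, and put $v=\bar\xi-u$. Then $v$ vanishes on $U_L$, and $A(v-x)=A'(\bar\xi-x)$. □

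**Proposition 6.** *For $2\le k<n$,*

$$
w(n,k)\le n-10^{-4}\,\frac nk\min\Big\{\ln k,\sqrt{n/k}\Big\}.
$$

*Proof.* Put $\beta=n/k$ and $q=\lfloor\beta\min\{\ln k,\sqrt\beta\}/5000\rfloor$. Proposition 5 gives $n-w(n,k)\ge1$. Since $\max\{1,\lfloor t\rfloor\}\ge t/2$ for $t\ge0$, it suffices to prove $\mathcal E_k\subseteq\mathcal C_{n-q}$ when $q\ge1$. In that case $\beta^{3/2}\ge5000$, so $\beta\ge16$.

Suppose that $X\in\mathcal E_k$ and $Y\in\mathcal C_{n-q}^\star$ satisfy $\operatorname{Tr}(XY)<0$. As $Y$ has at most $q$ negative eigenvalues, Lemma 6 applies. Put $A=(G+bb^\top)^{1/2}$, so that $1\le\tau<q+1\le2q$, and apply Lemma 7 with $L=100q$.

The number of zeros of the resulting vector $v$ is at least

$$
\frac n2e^{-2400q/\beta}\ge\frac n{2\sqrt k}=\frac{\beta\sqrt k}2\ge q.
$$

Using $Gx=0$ and $b^\top x=1$, we also get

$$
v^\top Gv+(b^\top v-1)^2=\|A(v-x)\|_2^2\le\frac{24}{100}+\frac{768}{5000}<\frac12.
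$$

Every real $t$ satisfies $t^2+(t-1)^2\ge1/2$. Hence $v^\top Gv<(b^\top v)^2$, and so $v^\top Yv<0$. This contradicts $Y\in\mathcal C_{n-q}^\star$. □

Propositions 4 and 6 together prove (2).

## 6. Large cardinalities and equality cases

The remaining examples come from the pentagon. With indices modulo $5$, let $P$ be the matrix of order $5$ with

$$
P_{ii}=0,\qquad P_{i,i\pm1}=1,\qquad P_{i,i\pm2}=-1.
$$

Its eigenvalues are $0$, $\sqrt5$ (twice) and $-\sqrt5$ (twice). So $I+P$, which is a permuted Horn matrix, and $2I+P$ both have two negative eigenvalues.

Let $\mathcal T$ be the cone generated by the matrices $vv^\top$ with $v\in\mathbb R^5$ supported on three cyclically consecutive indices.

**Lemma 8.** *In order $5$, there are $X'\in\mathcal E_2$ and $X''\in\operatorname{env}(\mathcal T)$ such that $\operatorname{Tr}(X'(I+P))<0$ and $\operatorname{Tr}(X''(2I+P))<0$.*

*Proof.* Let $(\mathcal K,Y)$ be either $(\mathcal C_2,I+P)$ or $(\mathcal T,2I+P)$. We first show that $Y$ spans an extreme ray of $\mathcal K^\star$.

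In the first case, all principal blocks of $Y$ of order $2$ are positive semidefinite of rank one. If $Y=Y'+Y''$ with both terms in $\mathcal K^\star$, each such block of $Y'$ is a multiple of the corresponding block of $Y$. The shared diagonal entries force the multiples to agree.

In the second case, each block of $Y$ on three consecutive indices is positive semidefinite and annihilates $(1,-1,1)^\top$. The blocks of a summand $Y'\in\mathcal K^\star$ must do the same. Write $s_i=Y'_{i,i+1}$. The middle row of the block centred at $i$ gives $Y'_{ii}=s_{i-1}+s_i$. The two other rows then give

$$
Y'_{i-1,i+1}=-s_{i-2}=-s_{i+1}.
$$

So all the $s_i$ are equal, and $Y'$ is a multiple of $Y$.

In both cases, every $Q\in\mathcal K^\star$ has a non-negative diagonal and satisfies $Q_{ij}^2\le Q_{ii}Q_{jj}$. Thus non-zero elements of $\mathcal K^\star$ have positive trace, and those with trace $1$ and at most one negative eigenvalue form a compact set. The convex cone generated by this set is closed. It does not contain $Y$, which is extreme and has two negative eigenvalues. A separating matrix lies in $\operatorname{env}(\mathcal K)$ by Lemma 1. □

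**Proposition 7.** *If $n\ge5$ and $\lceil4n/5\rceil-1\le k<n$, then $w(n,k)=n-1$.*

*Proof.* Proposition 5 gives $w(n,k)\le n-1$. For the converse, write $n=n_1+\dots+n_5$ with all $n_i\ge\lfloor n/5\rfloor$. Let $T$ map $v\in\mathbb R^5$ to the vector with entries

$$
v_i-t\,v_{i+1}\qquad(1\le i\le5,\quad t=0,\dots,n_i-1).
$$

This map is injective. If $v_i=v_{i+1}=0$, then $Tv$ has at least $n_i+1$ zeros, so it is $k$-sparse. Hence $TX''T^\top\in\mathcal E_k$ by Lemma 2.

Put $Y=2I+P$. Every decomposition of $X''$ contains a vector $v$ with $v^\top Yv<0$. By Lemma 2, it suffices to prove that $v^\top Yv\ge0$ whenever $Tv$ has two zeros.

Call the edge $\{i,i+1\}$ *good* if $v_iv_{i+1}\ge0$. We have the identity

$$
v^\top Yv=(v_1-v_4)^2+(v_2+v_3)^2+(v_4+v_5-v_2)^2+(v_1+v_5-v_3)^2+2v_1v_2+2v_3v_4.
$$

Together with its rotations, it shows that $v^\top Yv\ge0$ as soon as two disjoint edges are good. A zero of $Tv$ in a row $(i,t)$ makes $\{i,i+1\}$ good. For two zeros, there are three cases.

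- They belong to disjoint edges. Then there is nothing more to prove.
- They belong to the same edge $\{i,i+1\}$. Then $v_i=v_{i+1}=0$, so the disjoint edges $\{i-1,i\}$ and $\{i+1,i+2\}$ are good.
- They belong to adjacent edges. After a rotation, $v_5=tv_1$ and $v_1=t'v_2$ with $t,t'\ge0$, so $v_2v_5\ge0$. The product $(v_2v_3)(v_3v_4)(v_4v_5)$ is then non-negative, and one of these three edges is good. It is disjoint from $\{5,1\}$ or from $\{1,2\}$. □

We can now say when $\mathcal C_k$ is the only exact cone.

**Proposition 8.** *For $1\le k\le n$, one has $\mathcal E_k=\mathcal C_k$ if and only if $k\in\{1,n-1,n\}$ or $(n,k)=(4,2)$.*

*Proof.* For the equality cases we use Lemma 1. If $k\ge n-1$, every matrix of $\mathcal C_k^\star$ has at most one negative eigenvalue. If $k=1$, the matrices $\pm(e_ie_j^\top+e_je_i^\top)$, $i\ne j$, force the elements of $\mathcal E_1$ to be diagonal.

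Let $(n,k)=(4,2)$. A matrix $Y\in\mathcal C_2^\star$ satisfies $|Y_{ij}|\le\sqrt{Y_{ii}Y_{jj}}$. It is thus a convex combination of matrices $DSD\in\mathcal C_2^\star$, where $D=\operatorname{Diag}(Y)^{1/2}$ and $S$ is a symmetric sign matrix with unit diagonal. It suffices to check that each such $S$ has at most one negative eigenvalue.

If $S_{ij}S_{jl}S_{li}=1$ for three distinct indices, the corresponding block of order $3$ is positive semidefinite, and interlacing applies. Otherwise, changing signs of rows and columns simultaneously turns $S$ into $2I-\mathbf 1\mathbf 1^\top$, which has one negative eigenvalue.

In the remaining cases the inclusion is strict. For $(n,k)=(5,2)$, the matrix $X'$ of Lemma 8 is not in $\mathcal C_2$. For $k\ge3$ and $n=k+2$, Proposition 7 gives $w(n,k)=k+1$. Padding these examples with zeros covers all larger $n$, by Lemma 2. □

## 7. Conclusion and further research directions

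A cone can solve every instance of SSP and still be a very poor approximation of $\mathcal C_k$. When $2\le k\le n/\ln^2n$ and $n\ge3$, it can contain matrices whose decompositions all have a term using all but $O(\frac nk\ln k)$ variables, and this order is best possible.

This bears on the use of inequalities from $\mathcal C_k^\star$ proposed by Ben-Ameur & Neto (2022). For SSP, those with at most one negative eigenvalue are enough. Approximating $\mathcal C_k$ itself requires more. By Proposition 5, the inequalities with at most $k/2$ negative eigenvalues all hold on $\mathcal E_2$, so together they still admit matrices of factor width at least $\alpha n$.

Optimizing over an exact cone remains as hard as SSP. Our results suggest $\mathcal E_k$ as the cone against which tractable relaxations should be measured.

Three questions are left open. The first is the order of $n-w(n,k)$ for $k$ between $n/\ln^2n$ and $4n/5$. The second is the least $k$ with $w(n,k)=n-1$, which Propositions 5 and 7 place between about $n/2$ and $4n/5$. The third is the asymptotic behaviour of $w(n,2)/n$, which we only locate between $10^{-6}$ and $2/3$.
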